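# Reactive Power Sharing in Lossless IBR-Dominated Grids: A Scaling Limit for Reciprocal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Inverter-based resources (IBRs) are expected to share reactive load as they share active load. State-dependent stability certificates show that loaded lines restrict local voltage droop, but they leave open what communication can achieve. We study this question for lossless, quasi-stationary lines and voltage-independent active loads. We consider stabilizing controllers that are reciprocal, meaning that their steady-state voltage stiffness is symmetric and positive semidefinite, and that are either of consensus type or stable along a ramp from no load. Let $N$ be the number of negative eigenvalues of the power flow Jacobian. Every such controller amplifies exactly $N$ independent load patterns in place instead of sharing them, and zonal consensus needs at least $N$ zones. On every planar grid with constant-power loads, and at every state, we prove $N\ge Q_{\rm loss}/(225BV^2)$. Here $Q_{\rm loss}$ is the reactive power consumed by the lines, $B$ is the largest total line susceptance at a bus, and $V$ is the largest voltage magnitude. A zone-wise certificate shows that this order is optimal on uniform square meshes with comparable line stresses.

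## I. Introduction

Frequency droop spreads an active load step over all inverters of a synchronized grid. Voltage droop does not do the same for reactive load, and distributed controllers have been designed to supply this missing property [4]–[6]. Their stability is often studied with phase angles decoupled from voltage magnitudes [4], [5]. The coupled analysis of [6] gives sufficient conditions through the Hessian of an energy function. These works do not determine how large a loaded grid can be while its inverters still share reactive power.

Wang, Chatterjee, Geng, Pates and Mallada [1] give a reason to expect a limit. In their certificate, every loaded line draws on a budget of voltage stiffness that the droop controllers at its ends provide. A sharing controller removes this stiffness, because it lets voltages move until the reactive outputs agree. Their condition is only sufficient, however, and it concerns local droop. It does not say whether a better coordinated controller could escape the restriction.

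In this paper we show that the restriction survives coordination within a broad class of controllers. We keep the lossless, quasi-stationary lines of [1] and take active loads independent of voltage. The controller may be centralized and of any order. Its steady-state stiffness must be symmetric and positive semidefinite, and it must either be a stabilizing consensus law or remain stable along a ramp from no load. For this class, the limit on sharing is one integer $N$, the number of negative eigenvalues of the power flow Jacobian.

Our main result bounds $N$ from below on every planar grid, with no assumption on angles or voltage profile. With constant-power loads, the bound is proportional to the total reactive line loss. At fixed bus strength and loss per bus, the number of voltage control zones must therefore grow linearly with the grid, whatever the gains and communication links. We also give a certificate that each zone can check separately. Together, the two results determine the order of the required number of zones on uniform square meshes.

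The closest stability results concern local droop. Bus-wise certificates appear in [2], and Bačić et al. [3] prove that stability is equivalent to positivity of one matrix. The line-wise elimination of angles that we use is also found in [1], [3] and [7], and the reduced Jacobian is classical [8]. To our knowledge, its negative eigenvalues have not been counted in terms of line losses. The known conflict between sharing and voltage regulation [5] is a different effect, since the instability found here can occur with a flat voltage profile and perfect sharing. It also differs from the scale fragility of [15], which arises from localized communication.

Section II gives a spectral bound for planar graphs, and Section III describes the model. Section IV proves the limit and the zone-wise certificate. Section V solves a family of examples exactly, and Section VI concludes.

## II. Preliminaries

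For a real symmetric matrix $M$, write $M[\zeta]=\zeta^*M\zeta$ and let $\nu(M)$ be its number of negative eigenvalues. This is the largest dimension of a real or complex subspace on which the form is negative definite. The imaginary unit is $\imath$, and $M^\dagger$ is the pseudoinverse.

### A. Eigenvalues on the Sphere

**Theorem 1** (Karpukhin, Nadirashvili, Penskoi and Polterovich [9, Theorem 1.2]). *For every smooth Riemannian metric on the two-sphere, the Laplace eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ satisfy $\lambda_k\cdot\mathrm{Area}\le 8\pi k$.*

### B. Negative Eigenvalues on Planar Graphs

**Lemma 1** (Planar counting bound). *Let $L$ be the Laplacian of a connected planar graph with edge weights $b_e>0$ and weighted degrees at most $B$. Let $w\in\mathbb R^n$ satisfy $w_i\le B/10$ for all $i$. Then*
$$\nu(L-\operatorname{diag}w)\ \ge\ \frac{1}{9B}\sum_i w_i .$$

*Proof.* See Appendix A. ∎

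This is a graph version of a bound for surfaces due to Grigor'yan, Nadirashvili and Sire [10]. For constant $w$ and unit weights, it corresponds to the eigenvalue estimates of [11], [12]. The idea of transferring such estimates from surfaces to graphs appears in [13].

**Remark 1** (Line crossings). Suppose the graph is drawn with at most $c$ crossings on each edge, each involving two edges. Place a vertex with $w=0$ at every crossing, and give each piece of edge $e$ the weight $(c+1)b_e$. By Cauchy–Schwarz, the new Laplacian form dominates the old one. Lemma 1 and bound (6) below therefore hold with $4(c+1)B$ in place of $B$.

## III. Network Model

The grid is a connected graph with $n\ge2$ buses and an IBR at each bus. A *state* is a vector of nonzero phasors $v_i=|v_i|e^{\imath\theta_i}$, and the set points are those that make it an equilibrium. As in [1], the small-signal variables are $\varphi=\Delta\theta$ and $x=\Delta\ln|v|$, with $\dot\varphi=\Delta\omega$.

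### A. Inverter and Controller Model

A *controller* is any finite-dimensional linear time-invariant system from the inverter powers $(\Delta P,\Delta Q)$ to $(\Delta\omega,x)$. It may couple all buses.

**Definition 1** (Reciprocity). A controller is *reciprocal with stiffness* $K=K^\top\succeq0$ if, for every $x\in\mathbb R^n$, it has an equilibrium with input $(0,-Kx)$ and output $(0,x)$.

A steady-state law $Q=-\nabla F(\ln|v|)$ with smooth convex $F$ has this form. A unit that holds its reactive output constant gives a zero row and column of $K$.

The main example adds integral action to filtered droop:
$$
\begin{aligned}
\tau_{\omega,i}\,\Delta\dot\omega_i&=-\Delta\omega_i-k_{p,i}\Delta P_i, &\qquad x&=x^p+x^s,\\
\tau_{v,i}\,\dot x^p_i&=-x^p_i-k_{q,i}\Delta Q_i, & \dot x^s&=-\Lambda\,\Delta Q .
\end{aligned}\tag{1}
$$
All gains and time constants are positive, $\Lambda=\Lambda^\top\succeq0$, and $x^s$ evolves in the range of $\Lambda$. Let the columns of $Z$ be a basis of $\ker\Lambda$, and put $K_q=\operatorname{diag}(k_{q,i})$. Then (1) is reciprocal with
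$$K=Z(Z^\top K_qZ)^{-1}Z^\top, \tag{2}$$
as one checks by taking $x^p=K_qKx$ and $x^s=x-x^p$.

*Zonal consensus* is the case $\Lambda=\operatorname{diag}(\chi)^{-1}L_c\operatorname{diag}(\chi)^{-1}$. Here $\chi_i>0$ are the ratings and $L_c$ is the weighted Laplacian of an undirected communication graph. Its $r$ connected components are the *zones*. In steady state, $\Delta Q_i/\chi_i$ is constant on each zone. The columns of $Z$ are the restrictions of $\chi$ to the zones, so $\operatorname{rank}K=r$. Grid-wide sharing is $r=1$, and the droop model of [1] is $r=n$.

### B. Line Model

A line $e=\{i,j\}$ has susceptance $b_e>0$ and consumes the reactive power
$$\ell_e=Q_{ij}+Q_{ji}=b_e|v_i-v_j|^2 .$$
Its flows $(P_{ij},Q_{ij},P_{ji},Q_{ji})$ are the gradient of $\ell_e/2$ in $(\theta_i,\ln|v_i|,\theta_j,\ln|v_j|)$. The line Jacobian $J_e$ of [1] is the corresponding Hessian. With $\theta_{ij}=\theta_i-\theta_j$ and $\varphi_{ij}=\varphi_i-\varphi_j$,
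$$
\begin{aligned}
J_e[\varphi,x]={}&2b_e\big(|v_i|^2x_i^2+|v_j|^2x_j^2\big)\\
&+b_e|v_i||v_j|\Big(\big(\varphi_{ij}^2-(x_i+x_j)^2\big)\cos\theta_{ij}+2\varphi_{ij}(x_i+x_j)\sin\theta_{ij}\Big).
\end{aligned}\tag{3}
$$
Let $L$ be the Laplacian with weights $b_e$, and define
$$Q_{\rm loss}=\sum_e\ell_e,\qquad B=\max_i\sum_{e\ni i}b_e,\qquad V=\max_i|v_i| .$$

### C. Interconnection Model

Active loads are constant. The reactive load at bus $i$ changes by $\sigma_ix_i+d_i$, where $\sigma_i\ge0$ is its voltage sensitivity and $d_i$ is a load step. Constant-power loads have $\sigma_i=0$. Thus
$$
\begin{bmatrix}\Delta P\\ \Delta Q\end{bmatrix}=J\begin{bmatrix}\varphi\\ x\end{bmatrix}+\begin{bmatrix}0\\ d\end{bmatrix},
\qquad J[\varphi,x]=\sum_eJ_e[\varphi,x]+\sum_i\sigma_ix_i^2 . \tag{4}
$$
The uniform phase shift $(\mathbf 1,0)$ lies in $\ker J$. We write
$$N=\nu(J),\qquad J_K=J+\operatorname{diag}(0,K),$$
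and call $J_K$ *positive* if it is positive definite on $(\mathbf 1,0)^\perp$.

The closed loop is *stable* if it is well posed and, for $d=0$, every solution converges to a uniform phase shift with zero controller state. Otherwise it is *unstable*.

**Definition 2** (Admissibility). A reciprocal controller that stabilizes $v$ is *admissible* if at least one of the following holds.

(a) It has the form (1).

(b) There is a continuous path $(v^t,\sigma^t,K^t)$, $0\le t\le1$, ending at $(v,\sigma,K)$, such that all entries of $v^0$ are equal and each $(v^t,\sigma^t)$ is stabilized by some reciprocal controller with stiffness $K^t$.

Condition (b) says that the grid can be brought up from no load without losing stability. The controller may be retuned along the way.

In a stable loop, a constant $d$ produces a steady response $\Delta Q=Td$. We call $T$ the *sharing matrix*. Its entry $T_{ii}$ is the fraction of a step at bus $i$ that the inverter at that bus supplies. Ideal grid-wide sharing, $T=\chi\mathbf 1^\top/\mathbf 1^\top\chi$, has trace $1$. No sharing, $T=I$, has trace $n$.

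**Lemma 2** (Static criterion). *If a controller is admissible, then $J_K$ is positive. Conversely, (1) is stable whenever $J_K$ is positive.*

*Proof.* See Appendix B. ∎

## IV. Limit on Reactive Power Sharing

### A. Main Result

**Theorem 2** (Sharing limit). *Consider the lossless network (4) at any state $v$.*

*i. For every admissible controller, $T$ is diagonalizable with nonnegative real eigenvalues, and exactly $N$ of them exceed $1$. In particular,*
$$\operatorname{rank}K\ge N,\qquad \operatorname{tr}T\ge N. \tag{5}$$

*ii. Suppose that $\cos\theta_{ij}>0$ on all lines and $\ker J$ contains only the uniform phase shifts. Then $N$ is both the minimum of $\operatorname{rank}K$ and the infimum of $\operatorname{tr}T$ over admissible controllers.*

*iii. If the grid is planar, then*
$$N\ \ge\ \frac{Q_{\rm loss}-\frac53\sum_i\hat\sigma_i}{225\,BV^2},\qquad 
\hat\sigma_i=\sigma_i\left(\frac{3V^2-|v_i|^2}{2V|v_i|}\right)^2 . \tag{6}$$

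By part i, there are $N$ independent load patterns with $Td=\gamma d$ and $\gamma>1$. Each is supplied entirely at the buses where it occurs, and is amplified there. The controller can change these patterns but not their number.

**Remark 2** (Scaling). Consider planar grids with $\sigma=0$ and $Q_{\rm loss}\ge\epsilon nBV^2$ for a fixed $\epsilon>0$. Stable zonal consensus needs at least $\epsilon n/225$ zones. Grid-wide consensus is therefore unstable once $n>225/\epsilon$, for all ratings, gains and communication graphs. Approximate sharing is limited too: under every admissible controller, the average of $T_{ii}$ is at least $\epsilon/225$, while the ideal value $1/n$ tends to zero.

**Remark 3** (A bound from the dispatch). Since $|P_{ij}|\le b_eV|v_i-v_j|$, Thomson's principle gives $Q_{\rm loss}\ge P^\top L^\dagger P/V^2$, where $P$ is the vector of net active injections. Suppose the grid is planar, $\sigma=0$, and $P^\top L^\dagger P>225\,rB\bar V^4$. Then no state with injections $P$ and voltages at most $\bar V$ is stable under consensus with $r$ zones.

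The mechanism can be described informally. When the voltage of an area falls at fixed active flows, its lines consume more reactive power and its inverters' share rises. The sharing controller responds by lowering the voltage of that area further.

### B. Proof of Main Theorem

#### 1) Reduction to the voltage variables

Partition $J=\begin{bmatrix}A&C\\C^\top&D\end{bmatrix}$ according to $(\varphi,x)$, and take an admissible controller. By Lemma 2, $J_K$ is positive, so $A\succ0$ on $\mathbf 1^\perp$. Also $A\mathbf 1=0$ and $C^\top\mathbf 1=0$. The reduced Jacobian
$$S=D-C^\top A^\dagger C,\qquad S[x]=\min_\varphi J[\varphi,x],$$
therefore satisfies $\nu(S)=N$ and $R:=S+K\succ0$.

For constant $d$, set $x=-R^{-1}d$ and $\varphi=-A^\dagger Cx$. Then $\Delta P=0$ and $\Delta Q=Sx+d=-Kx$. By reciprocity this is an equilibrium of the closed loop, and by stability every solution converges to it up to a phase shift. Hence $T=KR^{-1}$. This matrix is similar to
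$$R^{-1/2}KR^{-1/2}=I-R^{-1/2}SR^{-1/2}.$$
The left side is positive semidefinite. By Sylvester's law of inertia, the right side has exactly $N$ eigenvalues above $1$. This proves part i.

#### 2) Attaining the limit

Under the assumptions of part ii, $A\succ0$ on $\mathbf 1^\perp$ and $S$ is nonsingular. Let the columns of $Z$ be an orthonormal basis of the negative eigenspace of $S$. In (1), take $\Lambda=I-ZZ^\top$ and $k_{q,i}=1/\gamma$ with $\gamma>\|S\|$.

Then $K=\gamma ZZ^\top$ has rank $N$ and $S+K\succ0$, so the controller is admissible by Lemma 2. The nonzero eigenvalues of $T$ are $\gamma/(\gamma+\lambda)$, where $\lambda$ runs over the negative eigenvalues of $S$. Thus $\operatorname{tr}T\to N$ as $\gamma\to\infty$, which proves part ii.

#### 3) Test perturbations

Replacing $v$ by $v/V$ and $b_e$ by $b_eV^2$ leaves $J$, $\ell_e$ and $\hat\sigma_i$ unchanged. We may therefore assume $V=1$.

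On a meshed grid, the angle perturbations cannot be chosen separately for each line. We instead use perturbations defined at the buses, built from conformal vector fields of the phasor plane. This device comes from the stability theory of harmonic maps [14].

For complex $(\varphi,x)$, put $p=x+\imath\varphi$ and $q=x-\imath\varphi$. Fix a line and let $u=v_i-v_j$. Then
$$\frac{2J_e[\varphi,x]}{b_e}=|v_ip_i-v_jp_j|^2+|\bar v_iq_i-\bar v_jq_j|^2+2\operatorname{Re}\big(\bar u\,(v_ip_i\bar q_i-v_jp_j\bar q_j)\big). \tag{7}$$
For real $(\varphi,x)$ we have $q=\bar p$, and the right side is the second derivative of $\frac12|v_ie^{tp_i}-v_je^{tp_j}|^2$ at $t=0$, multiplied by two. The right side is also a Hermitian form that is unchanged when $(\varphi,x)$ is conjugated. Its matrix is therefore real, so (7) holds for complex vectors as well.

Given $h\in\mathbb C^n$, choose the perturbation $\zeta(h)=(\varphi,x)$ with
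$$p_i=h_i/v_i,\qquad q_i=-h_i\bar v_i/3 .$$
It is complex linear in $h$. Since $x_i=h_i(3-|v_i|^2)/(6v_i)$,
$$\sigma_i|x_i|^2=\tfrac19\hat\sigma_i|h_i|^2 . \tag{8}$$
With $\eta=h_i-h_j$, equation (7) becomes
$$\frac{2J_e[\zeta(h)]}{b_e}=|\eta|^2+\tfrac19\big|h_i\bar v_i^2-h_j\bar v_j^2\big|^2-\tfrac23\operatorname{Re}\big(\bar u\,(|h_i|^2v_i-|h_j|^2v_j)\big). \tag{9}$$

#### 4) Estimate on a single line

Define
$$m=\tfrac12(h_i+h_j),\quad H=\tfrac12(|h_i|^2+|h_j|^2),\quad z=|u|\sqrt H,$$
$$a=\tfrac12(v_i+v_j),\quad \rho=|a|^2+\tfrac14|u|^2 .$$
Then $|m|^2\le H$ and $\rho=\frac12(|v_i|^2+|v_j|^2)\le1$. Moreover,
$$h_i\bar v_i^2-h_j\bar v_j^2=2m\bar a\bar u+\eta\big(\bar a^2+\tfrac14\bar u^2\big),$$
$$|h_i|^2v_i-|h_j|^2v_j=Hu+2\operatorname{Re}(m\bar\eta)\,a .$$
After substitution, the right side of (9) equals
$$
\begin{aligned}
&\Big(1+\tfrac19\big|a^2+\tfrac14u^2\big|^2\Big)|\eta|^2+\tfrac49|mau|^2-\tfrac23z^2\\
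&\quad-\tfrac49\Big((3-\rho)\operatorname{Re}(m\bar\eta)\operatorname{Re}(a\bar u)+\big(|a|^2-\tfrac14|u|^2\big)\operatorname{Im}(m\bar\eta)\operatorname{Im}(a\bar u)\Big).
\end{aligned}
$$
The first line is at most $\frac{10}9|\eta|^2-\frac29z^2$. For the second, note that $\big||a|^2-\frac14|u|^2\big|\le\rho\le3-\rho$. By Cauchy–Schwarz, it is at most
$$\tfrac49(3-\rho)|m\eta|\,|au|\le\tfrac49(3-\rho)\sqrt\rho\,|\eta|z\le\tfrac89|\eta|z,$$
because $(3-\rho)\sqrt\rho\le2$ on $[0,1]$. Using $4|\eta|z\le10|\eta|^2+\frac25z^2$, we obtain
$$J_e[\zeta(h)]\le\frac{b_e}9\big(5|\eta|^2+4|\eta|z-z^2\big)\le\frac53\,b_e|h_i-h_j|^2-\frac{\ell_e}{30}\big(|h_i|^2+|h_j|^2\big). \tag{10}$$
This holds for every angle difference and every voltage ratio.

#### 5) Concluding the count

Summing (8) and (10) gives
$$J[\zeta(h)]\le\tfrac53\,(L-\operatorname{diag}w)[h],\qquad w_i=\frac1{50}\sum_{e\ni i}\ell_e-\frac{\hat\sigma_i}{15}.$$
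Thus $\zeta$ maps the negative eigenspace of $L-\operatorname{diag}w$ injectively to a subspace on which $J$ is negative definite. It follows that $N\ge\nu(L-\operatorname{diag}w)$.

Since $\ell_e\le4b_e$, we have $w_i\le 2B/25<B/10$. Also
$$\sum_iw_i=\frac1{25}\Big(Q_{\rm loss}-\frac53\sum_i\hat\sigma_i\Big).$$
Lemma 1 now gives (6). ∎

### C. A Zone-Wise Stability Certificate

We next show that zonal consensus can attain the order in (6). When $\cos\theta_{ij}>0$ on all lines, define
$$\beta_e=\frac{b_e}{|v_i||v_j|\cos\theta_{ij}},\qquad \kappa_i=\sum_{e=\{i,j\}}\frac{|v_i|\,\ell_e}{|v_j|\cos\theta_{ij}},\qquad y_i=|v_i|^2x_i .$$

**Theorem 3** (Zone-wise certificate). *Let $\cos\theta_{ij}>0$ on all lines of the network (4), which need not be planar. Suppose that every zone $\mathcal Z$ satisfies*
$$\sum_{e=\{i,j\}\subset\mathcal Z}\beta_e(y_i-y_j)^2+\frac{\big(\sum_{i\in\mathcal Z}\chi_ix_i\big)^2}{\sum_{i\in\mathcal Z}\chi_i^2k_{q,i}}\ >\ \sum_{i\in\mathcal Z}(\kappa_i-\sigma_i)x_i^2 \tag{11}$$
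*for all nonzero $x\in\mathbb R^{\mathcal Z}$. Then zonal consensus is stable for all positive frequency droop gains, time constants and communication weights.*

*Proof.* Completing the square in (3), and using $|v_i-v_j|^2=|v_i|^2+|v_j|^2-2|v_i||v_j|\cos\theta_{ij}$, gives
$$
\begin{aligned}
J_e[\varphi,x]={}&b_e|v_i||v_j|\cos\theta_{ij}\,\big(\varphi_{ij}+(x_i+x_j)\tan\theta_{ij}\big)^2\\
&+\beta_e(y_i-y_j)^2-\frac{\ell_e}{\cos\theta_{ij}}\Big(\frac{|v_i|}{|v_j|}x_i^2+\frac{|v_j|}{|v_i|}x_j^2\Big).
\end{aligned}\tag{12}
$$
Sum over the lines and add the load terms and $K[x]$ from (2). Discard the angle squares, and the terms $\beta_e(y_i-y_j)^2$ of lines joining different zones. Then (11) shows that $J_K[\varphi,x]>0$ whenever $x\ne0$. For $x=0$, the angle squares give positivity unless $\varphi$ is constant. Lemma 2 completes the proof. ∎

Each zone needs only its own parameters and the states of the lines that touch it.

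**Corollary 1** (Optimal order on meshes). *Consider a square mesh with $n\ge4$ buses, equal susceptances $b$, equal ratings and $\sigma=0$. Let $0.9\le|v_i|\le1$, and let $|v_i-v_j|\le\delta$ on all lines, where $0<\delta\le1/3$.*

*i. If $k_{q,i}<1/(10b\delta^2)$ for all $i$, then one partition into at most $(1+4\delta\sqrt n)^2$ zones is stable at all such states.*

*ii. If the mean of $|v_i-v_j|^2$ over the lines is at least $\delta^2/4$, then every admissible controller has $\operatorname{rank}K\ge n\delta^2/3600$.*

*Under both conditions, the least number of zones for stability is $\Theta(1+n\delta^2)$.*

*Proof.* See Appendix C. ∎

## V. Numerical Example

The constant in (6) is conservative, and much smaller grids can already fail. Take a bipartite grid with $\sigma=0$ and $|v_i|=1$. Set $\theta_i=\vartheta\in(0,\pi/2)$ on one class and $\theta_i=0$ on the other, and choose the ratings $\chi_i=\sum_{e\ni i}b_e$. Bus $i$ injects the reactive power $(1-\cos\vartheta)\chi_i$. With no reactive load, this state has both a flat voltage profile and perfect sharing.

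The choice $\varphi_i=-x_i\tan\vartheta$ on the first class and $\varphi_i=x_i\tan\vartheta$ on the second cancels every angle square in (12). Hence
$$S=\frac{L-2(1-\cos\vartheta)\operatorname{diag}\chi}{\cos\vartheta}.$$
So $N$ counts the eigenvalues of $Lx=\lambda\operatorname{diag}(\chi)x$ that lie below $2(1-\cos\vartheta)$. Let $\lambda^\star$ be the smallest positive eigenvalue, with eigenvector $x^\star$. Then $\chi^\top x^\star=0$, and Lemma 2 gives an exact threshold for grid-wide consensus:

- If $2(1-\cos\vartheta)<\lambda^\star$, then $S\succ0$ on $\chi^\perp$, and the loop is stable for sufficiently small $k_{q,i}$.
- If $2(1-\cos\vartheta)\ge\lambda^\star$, then $(S+K)[x^\star]\le0$, and the loop is unstable for all gains.

At the threshold, the obstruction does not depend on reciprocity. Under frequency droop, every synchronous steady state has $\Delta P=0$, and so $\Delta Q=Sx+d$. If $\Delta Q$ is proportional to $\chi$, then $Sx^\star=0$ forces $d^\top x^\star=0$. No voltage controller of any kind can share the step $d=x^\star$ in the linearized model.

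For a chain of equal lines, $\lambda^\star=1-\cos\frac{\pi}{n-1}$. This gives the following sizes, independently of the line susceptance. The last angle is that of the two-bus example in [1].

| Line angle $\vartheta$ | $2^\circ$ | $5^\circ$ | $10^\circ$ | $23.2^\circ$ |
|---|---|---|---|---|
| Smallest $n$ unstable for all gains | 65 | 27 | 14 | 7 |

A model with frozen angles replaces $S$ by the block $D$, which is positive definite at all these states by (3). It therefore misses the instability at every size.

## VI. Conclusion

For lossless grids under admissible reciprocal control, the network state fixes the number of reactive load patterns that are amplified in place instead of being shared. On planar grids with constant-power loads, this number is at least proportional to $Q_{\rm loss}/(BV^2)$. Sharing by consensus must then be confined to zones, and a zone-wise test attains the optimal number on uniform meshes up to a constant factor.

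The analysis does not cover resistive or dynamic lines, or voltage-dependent active loads. Nonreciprocal controllers are treated only at the threshold of Section V. Bound (6) gives no information when $\sum_i\hat\sigma_i\ge\frac35Q_{\rm loss}$.

## VII. AI Usage Disclosure

This paper was written by an AI system. The values in Section V come from the closed-form threshold, and no simulations were run.

## Appendix

### A. Proof of Lemma 1

*Reduction to $w\ge0$.* Put $M=L-\operatorname{diag}w$. Let $g$ minimize $M[g]$ over $[0,1]^n$, and define $w'_i=-g_i(Mg)_i$. The first-order conditions give $w_i'=0$ unless $g_i=1$. If $g_i=1$, they give $w'_i\ge0$, and $w_i'=w_i-(Lg)_i\le B/10$. Furthermore,
$$\sum_iw'_i=-M[g]\ge-M[\mathbf 1]=\sum_iw_i .$$
For $f\in\mathbb R^n$, the entrywise product $gf$ satisfies
$$M[gf]=\sum_eb_eg_ig_j(f_i-f_j)^2-\sum_iw'_if_i^2\le(L-\operatorname{diag}w')[f].$$
Hence $\nu(M)\ge\nu(L-\operatorname{diag}w')$, and it suffices to treat $w\ge0$ with $W=\sum_iw_i>0$.

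In that case $k=\nu(M)\ge1$, since $M[\mathbf 1]<0$. Suppose for contradiction that $W>9kB$.

*A surface built from the graph.* Take an open unit disc $U_i$ for each vertex. On its boundary, mark an open arc of length $6b_e/B$ for each incident edge, in the cyclic order of a plane embedding. Since $6<2\pi$, these arcs can be given disjoint closures. Glue the two arcs of each edge by a map $z\mapsto e^{\imath\alpha}/z$, which is holomorphic and preserves arc length on the unit circle.

The discs and glued arcs form a Riemann surface homeomorphic to an open neighborhood of the embedded graph. By Koebe's uniformization theorem, a Riemann surface homeomorphic to a plane domain is conformally equivalent to a domain of the sphere. We identify the surface with such a domain.

*Test functions.* Fix a small $\varepsilon>0$. On each $U_i$, place a smooth radial measure of mass $w_i$, compactly supported in $e^{-\varepsilon^2}<|z|<1$. Their sum $\mu$ has a smooth nonnegative density on the sphere and total mass $W$.

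Let $\mathcal E(f)$ be the Dirichlet integral on the sphere, which is conformally invariant, and let $dA$ be the round area. Apply Theorem 1 to the conformal metric with area measure $\mu+\varepsilon'dA$. Its first $k+1$ eigenfunctions span a space $\mathcal F$ on which
$$\mathcal E(f)\le\frac{8\pi k}{W}\Big(\int f^2d\mu+\varepsilon'\int f^2dA\Big).$$
The Poincaré inequality gives $\int f^2dA\le C_\mu\big(\mathcal E(f)+\int f^2d\mu\big)$, with $C_\mu$ independent of $\varepsilon'$. For sufficiently small $\varepsilon'>0$, therefore,
$$\mathcal E(f)\le(1+\varepsilon)\frac{8\pi k}{W}\int f^2d\mu\qquad(f\in\mathcal F). \tag{13}$$
In particular, $\int f^2d\mu>0$ for nonzero $f\in\mathcal F$.

*Return to the graph.* Fix $f\in\mathcal F$. Its restriction to $U_i$ lies in $H^1$, with Dirichlet integral $\mathcal E_i$, and $\sum_i\mathcal E_i\le\mathcal E(f)$. Let $m_i(s)$ be its mean on $|z|=s$, using the trace when $s=1$, and set $h_i=m_i(1)$. For $0<s\le1$,
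$$\int_0^{2\pi}|f(se^{\imath t})-m_i(s)|^2dt\le\mathcal E_i,\qquad |m_i(s)-h_i|^2\le\frac{\ln(1/s)}{2\pi}\,\mathcal E_i . \tag{14}$$
The first inequality follows from Fourier series and the Dirichlet principle. The second follows from Cauchy–Schwarz along radii.

Let $f_e$ be the mean of $f$ on the arc of edge $e$. It is the same from both sides. Since the arcs are disjoint, (14) gives $\sum_{e\ni i}(6b_e/B)(f_e-h_i)^2\le\mathcal E_i$. Thus
$$L[h]\le2\sum_i\sum_{e\ni i}b_e(f_e-h_i)^2\le\tfrac B3\,\mathcal E(f).$$
Also by (14), the mean of $f^2$ on any circle with $e^{-\varepsilon^2}<s<1$ is at most
$$(1+\varepsilon)h_i^2+(1+\varepsilon+\varepsilon^2)\frac{\mathcal E_i}{2\pi}\le(1+\varepsilon)^2\Big(h_i^2+\frac{\mathcal E_i}{2\pi}\Big).$$
Using $w_i\le B/10$, we get
$$\sum_iw_ih_i^2\ge(1+\varepsilon)^{-2}\int f^2d\mu-\frac{B}{20\pi}\,\mathcal E(f).$$
Combining these bounds with (13) yields
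$$M[h]\le\left[(1+\varepsilon)\Big(\frac{8\pi}3+\frac25\Big)\frac{kB}W-(1+\varepsilon)^{-2}\right]\int f^2d\mu .$$
Since $8\pi/3+2/5<9$ and $W>9kB$, the bracket is negative for small $\varepsilon$. The linear map $f\mapsto h$ is then injective, and $M$ is negative definite on its image. This gives $\nu(M)\ge k+1$, a contradiction. ∎

### B. Proof of Lemma 2

*Controllers of the form (1).* We use an energy function of the type in [6]:
$$\mathcal V=J[\varphi,x^p+x^s]+\sum_i\frac{(x_i^p)^2}{k_{q,i}}+\sum_i\frac{\tau_{\omega,i}}{k_{p,i}}\Delta\omega_i^2 .$$
For $d=0$,
$$\tfrac12\dot{\mathcal V}=-\sum_i\frac{\Delta\omega_i^2}{k_{p,i}}-\sum_i\frac{\tau_{v,i}}{k_{q,i}}(\dot x_i^p)^2-\Lambda[\Delta Q]\le0 .$$
The derivative vanishes identically only on constant solutions.

If the loop is stable, $\mathcal V$ decreases to zero along every solution. So $\mathcal V\ge0$, and equality forces the solution to be constant, hence a uniform phase shift.

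Conversely, suppose $\mathcal V$ is positive definite modulo phase shifts. At a constant solution we have $\Delta\omega=0$, $\Delta P=0$, $x^p=-K_q\Delta Q$ and $\Delta Q\perp x^s$. These give $\mathcal V=0$, so the only constant solutions are phase shifts. LaSalle's principle gives convergence modulo phase shifts. The convergence is exponential, so $\varphi$ converges too.

Finally, the constraint on $x^s$ is equivalent to $Z^\top x^p=Z^\top x$. The minimum of $\sum_i(x^p_i)^2/k_{q,i}$ under this constraint is $K[x]$. Thus $\mathcal V$ is positive definite modulo phase shifts exactly when $J_K$ is positive.

If $x^p$ is omitted, as in the averaging controller of [6], the same argument shows that stability requires $J\succeq0$ on $\{Z^\top x=0\}$. The bound $r\ge N$ therefore holds for that controller as well.

*Controllers satisfying (b).* At $t=0$, equation (3) gives
$$\sum_eJ_e[\varphi,x]=|v_1^0|^2\big(L[\varphi]+L[x]\big),$$
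so $J_K\succeq0$ there. At any $t$, a null vector $(\varphi,x)$ of $J_K$ has $\Delta P=0$ and $\Delta Q=-K^tx$. By reciprocity it defines a constant closed-loop solution, and by stability this solution is a uniform phase shift. Hence $J_K$ is nonsingular on $(\mathbf 1,0)^\perp$ along the whole path. By continuity of eigenvalues, it is positive at $t=1$. ∎

### C. Proof of Corollary 1

For part i, let $s=\lfloor0.6/\delta\rfloor\ge0.3/\delta$. Cut the mesh into $\lceil\sqrt n/s\rceil^2\le(1+4\delta\sqrt n)^2$ rectangles with at most $s$ buses per side. Fix one of them, with $m$ buses. Let $\bar y$ be the mean of $y$ on it, and put
$$X=\Big|\sum_ix_i\Big|\Big/\sqrt m,\qquad Y=\|y-\bar y\mathbf 1\|.$$

We have $x_i=\alpha_iy_i$ with $1\le\alpha_i\le1.24$, and
$$\sum_ix_i=\bar y\sum_i\alpha_i+\sum_i(\alpha_i-1)(y_i-\bar y).$$
Therefore $\sqrt m\,|\bar y|\le X+0.24Y$. It follows that $\|y\|^2\le1.3(X^2+Y^2)$ and $\|x\|^2\le\|y\|^2/0.9^4\le2(X^2+Y^2)$.

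Next, $1-\cos\theta_{ij}\le\delta^2/1.62$, so $\cos\theta_{ij}\ge0.93$ and $\kappa_i\le5b\delta^2$. The right side of (11) is thus at most $10b\delta^2(X^2+Y^2)$.

The nonzero Laplacian eigenvalues of the unit-weight rectangle are at least $4\sin^2(\pi/2s)\ge4/s^2$, and $\beta_e\ge b$. The left side of (11) is thus at least
$$\frac{4b}{s^2}Y^2+\frac{X^2}{\max_ik_{q,i}}.$$
Both coefficients exceed $10b\delta^2$, so Theorem 3 applies.

For part ii, the mesh has at least $n$ lines, so $Q_{\rm loss}\ge nb\delta^2/4$. Since $B\le4b$ and $V\le1$, bounds (5) and (6) give $\operatorname{rank}K\ge n\delta^2/3600$. ∎
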